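\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\bF{\mathbb{F}}
\def\bG{\mathbb{G}}
\def\bK{\mathbb{K}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cT{\mathcal{T}}
\def\lG{\ell_{\mathcal{G}}}
\def\lP{\ell_{\mathcal{P}}}
\def\cmle{\mathsf{cmle}}
\def\GH{\mathsf{H}}
\def\one{\mathbf{1}}

\begin{document}

\title{Mutual Information, Estimation Error and Germ Entropy in Arbitrary Semi-martingale Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For channels driven by L\'evy noise, Jiao, Venkat and Weissman showed that mutual information equals a causal estimation loss, under boundedness, integrability and uniqueness hypotheses. Without such hypotheses the equality can fail, even for bounded inputs. We find the exact relation on a finite time horizon. Whenever the output $Y$ is a semi-martingale given the message $\alpha$, the identity $I(\alpha;Y)+\GH(Y|\alpha)=\cmle(\alpha)+\GH(Y)$ holds in $[0,\infty]$. Here $\cmle(\alpha)$ is the causal loss, and $\GH$ is the entropy of the germ $\sigma$-algebras of the output. Feedback, infinite activity, random volatility and fixed times of discontinuity are allowed. If the characteristics determine the law of the channel, then $\GH(Y|\alpha)=0$, so the correction to the classical formula depends only on the output law. We show that $\GH(Y)$ is the supremum of the information that can be sent with zero estimation loss. For locally unique L\'evy-driven channels with standard Borel messages, positive intensities and finite information, we compute it from the encoder. In that setting the classical formula holds if and only if the Hellinger process between two independent messages almost surely does not jump to infinity.
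\end{abstract}

\section{Introduction}

The information that an observation $Y$ carries about a message $\alpha$ is
\begin{equation}
I(\alpha;Y)=D(P_{\alpha Y}\,\|\,P_\alpha\otimes P_Y),
\end{equation}
where $D(P\|R)=\E_P\log(dP/dR)$ if $P\ll R$, and $D(P\|R)=\infty$ otherwise. When $Y$ is a continuous-time process, this quantity can often be read off from a filtering problem. Duncan~\cite{Duncan} expressed it, for a signal in white Gaussian noise, as the causal estimation error under the loss $\lG(x,y)=\frac12(x-y)^2$. Kadota, Zakai and Ziv~\cite{KZZ} allowed feedback. For the Poisson channel the same holds with $\lP(x,y)=x\log(x/y)-x+y$ \cite{Kabanov,LS,AW}. Grigelionis~\cite{Grig} treated locally infinitely divisible processes, and Gorle and Weissman~\cite{GW} recently treated discrete memoryless channels sampled at Poisson times.

Jiao, Venkat and Weissman~\cite{JVW} unified the Gaussian and Poisson formulas. In their model the noise is a L\'evy process with L\'evy measure $\gamma m$. The encoder adds a drift $\sqrt\gamma\beta_s$ and multiplies the intensity of jumps of size $z$ by $\lambda_{s,z}$. With hats denoting causal conditional means, their main theorem reads
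\begin{equation}\label{eq.jvw}
I(\alpha;Y)=\gamma\,\E\left[\int_0^T\lG(\beta_s,\hat\beta_s)\,ds+\int_0^T\!\!\int\lP(\lambda_{s,z},\hat\lambda_{s,z})\,m(dz)\,ds\right].
\end{equation}
It requires local uniqueness of the laws involved, several moment conditions, and a deterministic bound on the energy $\mathcal{E}_T$, where
\begin{equation}\label{eq.energy}
\mathcal{E}_t=\int_0^t\beta_s^2\,ds+\int_0^t\!\!\int\big(1-\sqrt{\lambda_{s,z}}\big)^2m(dz)\,ds .
\end{equation}
One of the moment conditions is $\E\iint\lambda\,dm\,ds<\infty$. Since $1\le 2\lambda+2(1-\sqrt\lambda)^2$, the hypotheses force $m$ to be finite.

They cannot simply be deleted. Let $m$ be infinite, let $\alpha$ be uniform on $\{1,2\}$, and take $\beta=0$ and $\lambda=\alpha$ with $\int_{|z|<1}|z|\,m(dz)<\infty$. The small jumps reveal $\alpha$ immediately after time $0$. The right side of \eqref{eq.jvw} is then $0$, while the left side is $\log2$. This paper identifies the missing term for every semi-martingale channel. Two other lines of work come closest to this question.

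\subsubsection{Enlargement of filtrations}
Ankirchner, Dereich and Imkeller~\cite{ADI} identified Shannon information with the energy of the information drift in a continuous complete market. Results with jumps appear in~\cite{AZ} for Poisson random measures and in~\cite{IP}. Dzhaparidze, Spreij and Valkeila~\cite{DSV} expressed the information between prior and posterior through semi-martingale characteristics. We borrow two devices from this literature: Girsanov's theorem relative to the product measure~\cite{Jacod85,ADI2}, and approximation of the message by finite partitions~\cite{ADI}.

\subsubsection{Relative entropy and martingale representation}
Following F\"ollmer~\cite{Follmer}, L\'eonard~\cite{Leonard} bounds relative entropy from below by a loss between characteristics, with equality under a uniqueness condition. Blacque-Florentin and Cont~\cite[Sec.~6]{BC} consider random measures without fixed times of discontinuity. They split the relative entropy of an equivalent measure into a compensator term and a remainder governed by an orthogonal martingale. They also show that the remainder vanishes, for all densities bounded above and away from zero, exactly when the martingale representation property holds.

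These works locate the obstruction in the failure of martingale representation. Our aim is to evaluate it for mutual information. The contributions are as follows.
\begin{enumerate}
\item We define the \emph{germ entropy} $\GH$ and prove that $I(\alpha;Y)+\GH(Y|\alpha)=\cmle(\alpha)+\GH(Y)$ in $[0,\infty]$ for every semi-martingale channel on a finite horizon. For well-posed channels, $\GH(Y|\alpha)=0$.
\item We show that $\GH(Y)$ is the supremum of $I(\xi;Y)$ over messages $\xi$ with zero estimation loss.
\item We deduce \eqref{eq.jvw} from the single hypothesis $\mathcal{E}_T<\infty$ almost surely.
\item For the model of~\cite{JVW} with local uniqueness, standard Borel messages, $\lambda>0$ and finite information, we compute $\GH(Y)$ from the encoder and give a necessary and sufficient condition for \eqref{eq.jvw}.
\end{enumerate}

Section~\ref{sec.prelim} fixes the definitions. The results are stated in Section~\ref{sec.main} and proved in Section~\ref{sec.proofs}. Section~\ref{sec.end} discusses their limits.

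\section{Preliminaries}\label{sec.prelim}

\subsection{Semi-martingales}

Fix $T<\infty$, and let $Y$ be an $\bR^d$-valued c\`adl\`ag process on $[0,T]$ with $Y_0=0$. We put $Y_t=0$ for $-1\le t<0$ and start all filtrations at $-1$, so that $0$ is an ordinary predictable time. Filtrations satisfy the usual hypotheses unless stated otherwise. Stopping times take values in $[-1,T]\cup\{\infty\}$, and processes and filtrations are constant after $T$.

Let $\mu$ be the jump measure of $Y$ and $\chi(z)=z\one_{|z|<1}$. We write $F*\mu_t$ for the integral of $F(s,z)$ against $\mu$ up to time $t$. If $Y$ is a semi-martingale with triplet $\cT=(B,C,\nu)$, then
\begin{equation}\label{eq.canon}
Y=B+Y^c+\chi*(\mu-\nu)+(z-\chi)*\mu,\qquad C=\langle Y^c\rangle .
\end{equation}
We set $\kappa_t=\nu(\{t\}\times\bR^d)$.

The \emph{representation property} holds if every local martingale has the form $M_{-1}+\int\phi\,dY^c+F*(\mu-\nu)$ with $\phi$ and $F$ predictable. We call a bounded martingale $N$ \emph{silent} if $\langle N^c,Y^c\rangle=0$ and $\E[(\Delta N\,F)*\mu_T]=0$ for every predictable $F$ with $\E[|F|*\mu_T]<\infty$.

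Besides the general theory of processes~\cite[Chaps.~I, II]{JS}, we use the following facts.
\begin{itemize}
\item[(F1)] A semi-martingale remains one in every smaller filtration to which it is adapted. The process $C$ is unchanged, and so are the stochastic integrals of bounded processes predictable in the smaller filtration~\cite[Chap.~II]{Protter}.

\item[(F2)] Let $Y$ have triplet $(\hat B,C,\hat\nu)$ and continuous martingale part $\hat Y^c$ under $R$. Let $P\ll R$ have density process $q$. Then $Y$ is a $P$-semi-martingale, and its triplet $(B,C,\nu)$ satisfies
\begin{equation}\label{eq.gir}
\nu=U\hat\nu,\qquad B=\hat B+\int dC\,\theta+\chi(U-1)*\hat\nu ,
\end{equation}
with absolutely convergent integrals. The predictable $U\ge0$ and $\theta$ are characterized by
\begin{equation}\label{eq.girchar}
\langle q^c,\hat Y^c\rangle=\int q_-\,dC\,\theta,\qquad \E_R[(qF)*\mu_T]=\E_R[(q_-UF)*\mu_T]
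\end{equation}
for all predictable $F\ge0$ \cite[III.3.17, III.3.24]{JS}.

\item[(F3)] The representation property holds if and only if every silent martingale is constant. In a filtration generated by $Y$ and an initial $\sigma$-algebra, it holds if the triplet and the initial law determine the law. It holds in the natural filtration of a L\'evy process, and in that of a step process with finitely many jumps. It passes to absolutely continuous measures \cite[III.4.27, III.4.29, III.4.34, III.4.37, III.5.24]{JS}.

\item[(F4)] Suppose that $\kappa\equiv0$, that $U>0$, and that $\int_0^T\theta^\top dC\,\theta+(1-\sqrt U)^2*\nu_T$ is bounded by a constant. Then the stochastic exponential of $\int\theta\,dY^c+(U-1)*(\mu-\nu)$ is a strictly positive martingale~\cite[Thm.~12]{KLS}.
\end{itemize}

\subsection{Germ entropy}

Let $Y$ be a semi-martingale in a filtration $\bK=(\cK_t)$. For a stopping time $\tau$, put
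\[
\cK^\circ_\tau=\cK_{\tau-}\vee\sigma(\Delta Y_\tau).
\]
In the natural filtration of $Y$, this is what the path reveals up to and including time $\tau$. The larger $\sigma$-algebra $\cK_\tau$ also contains the \emph{germ} of the path, that is, its behavior immediately after $\tau$.

We call $\tau$ \emph{strict} if its graph lies in the $\sigma$-algebra generated by $Y$ and the predictable processes. Stopping times are \emph{disjoint} if their graphs are. For $\sigma$-algebras $\mathcal{A}$ and $\mathcal{C}$, let $H(\mathcal{A}|\mathcal{C})$ be the supremum of the Shannon entropy $H(\eta|\mathcal{C})$ over finite-valued $\mathcal{A}$-measurable $\eta$.

\begin{definition}
The process $Y$ is \emph{regular} in $\bK$ if
\begin{itemize}
\item[(R1)] every continuous local martingale $M$ with $[M,Y]=0$ is constant, and
\item[(R2)] $\Delta Y_\sigma\ne0$ almost surely on $\{\sigma<\infty\}$, for every totally inaccessible time $\sigma$.
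\end{itemize}
If $Y$ is regular, its \emph{germ entropy} in $\bK$ is
\begin{equation}\label{eq.germ}
\GH_{\bK}=\sup\sum_n H(\cK_{\tau_n}|\cK^\circ_{\tau_n}),
\end{equation}
where the supremum runs over finite families of disjoint strict times. Otherwise $\GH_\bK=\infty$.
\end{definition}

Theorem~\ref{thm.var} explains the value $\infty$ in the second case. Measuring a germ by the branching it creates is an idea familiar from the splitting multiplicity of Barlow, Pitman and Yor~\cite{BPY}.

A \emph{basic sequence} is a sequence of disjoint strict times that consists of
\begin{itemize}
\item[(i)] the successive times at which $|\Delta Y|\in[2^j,2^{j+1})$, for all $j\in\mathbb{Z}$, and
\item[(ii)] the restrictions to $\{\Delta Y_\sigma=0\}$ of countably many disjoint predictable times $\sigma$ whose graphs cover $\{\kappa>0\}$.
\end{itemize}
Every stopping time splits into an accessible and a totally inaccessible part. Under (R2), the graphs of any countable family of stopping times are therefore covered by a basic sequence.

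\subsection{Semi-martingale channels}

Let $\alpha$ take values in an arbitrary measurable space. Let $\bF$ and $\bG$ be the usual augmentations of $\sigma(Y_s:s\le t)$ and $\sigma(\alpha,Y_s:s\le t)$.

\begin{definition}
The pair $(\alpha,Y)$ is a \emph{semi-martingale channel} if $Y$ is a $\bG$-semi-martingale. Denote its $\bG$-triplet by $\cT=(B,C,\nu)$. The channel is \emph{well posed} if $\cT$, as a functional of message and path, together with $P_\alpha$ determines $P_{\alpha Y}$.
\end{definition}

By (F1), $Y$ also has an $\bF$-triplet $\hat\cT=(\hat B,C,\hat\nu)$, which is the receiver's causal estimate of $\cT$. If \eqref{eq.gir} holds for some predictable $U$ and $\theta$, we define the loss
\begin{equation}\label{eq.loss}
\Lambda(\cT,\hat\cT)=\frac12\int_0^T\theta^\top dC\,\theta+\lP(U,1)*\hat\nu_T+\sum_{t\le T}\lP(1-\kappa_t,1-\hat\kappa_t).
\end{equation}
Otherwise $\Lambda=\infty$. Here $\lP(0,y)=y$, and $\lP(x,0)=\infty$ for $x>0$. The value of $\Lambda$ does not depend on the choice of $U$ and $\theta$. We write
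\[
\cmle(\alpha)=\E\,\Lambda(\cT,\hat\cT),\qquad \GH(Y)=\GH_\bF,\qquad \GH(Y|\alpha)=\GH_\bG .
\]

The channels of~\cite{JVW} will be called \emph{L\'evy-driven}. For these, $d=1$, $\gamma>0$, $m$ is a L\'evy measure, and
\begin{equation}\label{eq.levy}
B_t=\sqrt\gamma\int_0^t\beta_s\,ds+\gamma\int_0^t\!\!\int\chi(z)(\lambda_{s,z}-1)\,m(dz)\,ds,\qquad C_t=t,\qquad \nu(ds,dz)=\gamma\lambda_{s,z}\,m(dz)\,ds .
\end{equation}
The encodings $\beta$ and $\lambda\ge0$ are predictable functionals of the message and the path. We require only that the integrals defining $B$ converge absolutely almost surely.

\begin{lemma}\label{lem.levy}
For a L\'evy-driven channel, $\cmle(\alpha)$ equals the right side of \eqref{eq.jvw}. There $\hat\beta_s$ and $\hat\lambda_{s,z}$ are predictable versions of $\E[\beta_s|\cF_{s-}]$ and $\E[\lambda_{s,z}|\cF_{s-}]$, and $\lG(\beta_s,\hat\beta_s)$ is read as $\infty$ where $\E[|\beta_s|\,|\,\cF_{s-}]=\infty$.
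\end{lemma}

\section{Main results}\label{sec.main}

\subsection{Calculation of the mutual information}

\begin{theorem}\label{thm.main}
Every semi-martingale channel satisfies $\cmle(\alpha)\le I(\alpha;Y)$ and
\begin{equation}\label{eq.main}
I(\alpha;Y)+\GH(Y|\alpha)=\cmle(\alpha)+\GH(Y)\qquad\text{in }[0,\infty].
\end{equation}
If the channel is well posed, then $\GH(Y|\alpha)=0$, and so
\begin{equation}\label{eq.wp}
I(\alpha;Y)=\cmle(\alpha)+\GH(Y).
\end{equation}
\end{theorem}

When the germ entropies are finite, \eqref{eq.main} is the sum of two familiar expressions: the filtering error of Duncan's formula, and Shannon's difference $\GH(Y)-\GH(Y|\alpha)$. By \eqref{eq.wp}, all well-posed channels with the same output law need the same correction. The next theorem describes that correction without reference to germs or regularity.

\begin{theorem}\label{thm.var}
Let $Y$ be a semi-martingale in $\bF$. Then
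\begin{equation}\label{eq.var}
\GH(Y)=\sup\{I(\xi;Y):\ \cmle(\xi)=0\},
\end{equation}
where the supremum runs over semi-martingale channels $(\xi,Y)$ with the given output law. The equality $I=\cmle$ holds for all channels with this output law if and only if $\GH(Y)=0$, which is equivalent to the representation property in $\bF$.
\end{theorem}

The last sentence is a counterpart, for mutual information and general triplets, of the characterization in~\cite[Cor.~6.2]{BC}.

\subsection{Relative entropy representation}

\begin{theorem}\label{thm.rel}
Let $Y$ be a semi-martingale in a filtration $\bK$ under $R$, with triplet $\hat\cT$. Let $P\ll R$ on $\cK_T$ have density process $q$ with $q_{-1}=1$, and let $\cT$ be the triplet under $P$. Then $D(P\|R)\ge\E_P\Lambda(\cT,\hat\cT)$. If $Y$ is regular under $R$, then for every basic sequence $(\tau_n)$ under $R$ that covers the jumps of $q$,
\begin{equation}\label{eq.rel}
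D(P\|R)=\E_P\Lambda(\cT,\hat\cT)+\sum_n\E_P\log\frac{q_{\tau_n}}{q^\circ_{\tau_n}},\qquad\text{where } q^\circ_\tau=\E_R[q_\tau|\cK^\circ_\tau].
\end{equation}
\end{theorem}

When $P$ and $R$ are the output laws for two priors, the first term is the loss between the matched and mismatched filters, as in~\cite[Thm.~3]{JVW}. The inequality is of the kind proved in~\cite{Follmer,Leonard,BC}.

\subsection{Special cases: finite energy and point processes}

\begin{corollary}\label{cor.energy}
In each of the following cases, $\GH(Y)=0$ and $I(\alpha;Y)=\cmle(\alpha)$ in $[0,\infty]$.
\begin{itemize}
\item[(a)] The channel is L\'evy-driven and $\mathcal{E}_T<\infty$ almost surely.
\item[(b)] The output is a step process with finitely many jumps.
\end{itemize}
\end{corollary}

By Lemma~\ref{lem.levy}, part (a) contains~\cite[Thm.~1]{JVW}. It needs no uniqueness hypothesis, moment condition or uniform bound, and $m$ may be infinite. The following examples show that both correction terms in \eqref{eq.main} already occur in L\'evy-driven channels.

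\begin{example}[Bounded input with feedback]
Let $\gamma=1$, $\beta=0$ and $m(dz)=z^{-1}e^{-z}\one_{z>0}\,dz$. Let $\alpha=(\alpha_0,\alpha_1,\dots)$ be independent and uniform on $\{1,2\}$, and let $N_t$ count the jumps of size at least $1$. Put $\lambda_{t,z}=\alpha_{N_{t-}}$ for $z<1$, and $\lambda_{t,z}=1$ otherwise. The channel is well posed, and $N$ is a Poisson process of rate $r=m([1,\infty))$.

The small jumps reveal the current symbol at once, so $\cmle(\alpha)=0$. Given $Y$, the first $N_T+1$ symbols are known and the others keep their prior law. Hence $I(\alpha;Y)=\GH(Y)=(1+rT)\log2$. One bit enters through the germ at time $0$, and one more after each large jump.
\end{example}

\begin{example}[No uniqueness]
Let $Y=\varepsilon X$, where $X$ is a three-dimensional Bessel process started at $0$ and $\varepsilon$ is an independent fair sign. Let $\alpha$ be $\varepsilon$, flipped independently with probability $p$. For every $p$, this is the channel with $\gamma=1$, $m=0$ and $\beta_t=1/Y_t$, so $\cmle(\alpha)=0$. Both filtrations are Brownian after the sign appears at time $0$. Thus $\GH(Y)=\log2$ and $\GH(Y|\alpha)=H(\varepsilon|\alpha)$, and their difference is $I(\alpha;Y)$.
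\end{example}

\subsection{Computing the correction from the encoder}

Consider a L\'evy-driven channel. Let $\beta^a,\lambda^a,\cT^a$ be the encodings and the triplet for the message $a$. Let $P_a$ be the law of $Y$ given $\alpha=a$, and let $\cB_t=\sigma(Y_s:s\le t)$ be the unaugmented filtration on path space.

\begin{assumption}\label{ass}
The message space is standard Borel, $\lambda>0$ everywhere, and $I(\alpha;Y)<\infty$. For each $a$, the law $P_a$ has triplet $\cT^a$ and is \emph{locally unique}~\cite[III.2.37]{JS}. That is, for every $(\cB_t)$-stopping time $\rho$, any law under which $Y_{\cdot\wedge\rho}$ has the triplet $\cT^a$ stopped at $\rho$ agrees with $P_a$ on $\cB_\rho$.
\end{assumption}

Along the output path, define the $[0,\infty]$-valued process
\begin{equation}\label{eq.hell}
h_t(a,b)=\int_0^t(\beta^a_s-\beta^b_s)^2ds+\int_0^t\!\!\int\Big(\sqrt{\lambda^a_{s,z}}-\sqrt{\lambda^b_{s,z}}\Big)^2m(dz)\,ds ,
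\end{equation}
with $h_t=0$ for $t<0$. Up to constant weights, this is the Hellinger process of the two triplets~\cite[Chap.~IV]{JS}. It is nondecreasing and left-continuous. It \emph{jumps to infinity} if $h_t<\infty=h_{t+}$ for some $t<T$. Let $\pi_\tau$ be the conditional law of $\alpha$ given $\cF^\circ_\tau$.

\begin{theorem}\label{thm.enc}
Under Assumption~\ref{ass},
\begin{equation}\label{eq.enc}
I(\alpha;Y)=\cmle(\alpha)+\sup\sum_n\E\left[\one_{\tau_n<T}\,\log\frac1{\pi_{\tau_n}\{b:\ h_{\tau_n+}(\alpha,b)<\infty\}}\right],
\end{equation}
where the supremum runs over finite families of disjoint strict times of $\bF$. Let $\alpha'$ have law $P_\alpha$ and be independent of $(\alpha,Y)$. Then \eqref{eq.jvw} holds if and only if, almost surely, $h(\alpha,\alpha')$ does not jump to infinity.
\end{theorem}

In this setting, energy that diverges continuously does no harm. The classical formula fails only when messages are separated in a single instant.

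\section{Proofs}\label{sec.proofs}

We begin with Theorem~\ref{thm.rel}. Applied to the joint and product laws, it gives Theorem~\ref{thm.main} when the information is finite. Quantizing the message then removes that restriction.

Fixed times of discontinuity are handled by treating the absence of a jump as a jump of size $0$. Put
\[
\bar\mu=\mu+\sum_{t:\,\hat\kappa_t>0,\ \Delta Y_t=0}\delta_{(t,0)},\qquad
\bar\nu=\hat\nu+\sum_{t:\,\hat\kappa_t>0}(1-\hat\kappa_t)\,\delta_{(t,0)},\qquad
U(t,0)=\frac{1-\kappa_t}{1-\hat\kappa_t},
\]
with $0/0=1$. Suppose that $\nu=U\hat\nu$ and that $\hat\kappa_t=1$ implies $\kappa_t=1$, as is the case when $\Lambda<\infty$. Then $\bar\mu$ has compensator $\bar\nu$ when the triplet is $\hat\cT$, and $U\bar\nu$ when it is $\cT$. The last two terms of \eqref{eq.loss} add up to $\lP(U,1)*\bar\nu_T$.

\subsection{Proof of Theorem~\ref{thm.rel}}

\emph{Step 1: the entropy of a martingale.} For $\epsilon>0$, let $\phi_\epsilon(x)=\lP(x+\epsilon,1+\epsilon)$. By It\^o's formula, $\phi_\epsilon(q)$ is a local martingale plus the nondecreasing process
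\[
K^\epsilon=\frac12\int\frac{d\langle q^c\rangle}{q_-+\epsilon}+\sum_{t\le\,\cdot}\lP(q_t+\epsilon,q_{t-}+\epsilon).
\]
Along a localizing sequence $\sigma_k$ we have $\E_R\phi_\epsilon(q_{\sigma_k})=\E_RK^\epsilon_{\sigma_k}$. The left side tends to $\E_R\phi_\epsilon(q_T)$, by Jensen's inequality and Fatou's lemma. Also $\lP(x+\epsilon,y+\epsilon)$ increases to $\lP(x,y)$ as $\epsilon\downarrow0$. Since $q$ is absorbed at $0$, monotone convergence gives
\begin{equation}\label{eq.ito}
D(P\|R)=\E_R\left[\frac12\int\frac{\one_{q_->0}}{q_-}\,d\langle q^c\rangle+\sum_t\lP(q_t,q_{t-})\right]\qquad\text{in }[0,\infty].
\end{equation}

\emph{Step 2: the Bayes update.} Under $R$, define $\kappa_t=\int U(t,z)\,\hat\nu(\{t\},dz)$. We claim that every member $\tau$ of a basic sequence satisfies
\begin{equation}\label{eq.bayes}
q^\circ_\tau=q_{\tau-}\,U(\tau,\Delta Y_\tau)\qquad\text{on }\{\tau<\infty\}.
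\end{equation}
Let $\tau$ be of type (i), and let $X\ge0$ be $\cK^\circ_\tau$-measurable. Because $\tau$ is strict, the process $X\one_{t=\tau}$ has the form $F(t,\Delta Y_t)$ with $F$ predictable. So \eqref{eq.bayes} follows from \eqref{eq.girchar}.

Let $\tau$ be of type (ii), obtained from the predictable time $\sigma$. On $\{\tau<\infty\}$, the $\sigma$-algebras $\cK^\circ_\tau$ and $\cK_{\sigma-}$ agree. From $\E_R[q_\sigma|\cK_{\sigma-}]=q_{\sigma-}$ and \eqref{eq.girchar} we get
\[
\E_R[q_\sigma\one_{\Delta Y_\sigma=0}\,|\,\cK_{\sigma-}]=q_{\sigma-}(1-\kappa_\sigma),\qquad R(\Delta Y_\sigma=0\,|\,\cK_{\sigma-})=1-\hat\kappa_\sigma .
\]
The quotient gives \eqref{eq.bayes}. These formulas also show that on $\{q_->0\}$ we have $\kappa\le1$, with equality where $\hat\kappa=1$.

\emph{Step 3: summation.} The loss $\lP$ is a Bregman divergence. Conditioning on $\cK^\circ_\tau$ therefore gives
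\[
\E_R\lP(q_\tau,q_{\tau-})=\E_R\lP(q^\circ_\tau,q_{\tau-})+\E_R\lP(q_\tau,q^\circ_\tau),
\]
and the last term equals $\E_P\log(q_\tau/q^\circ_\tau)$. Recall that $\E_R\int q_-\,dK=\E_PK_T$ for predictable nondecreasing $K$ starting at $0$. By \eqref{eq.bayes} and compensation,
\[
\sum_n\E_R\lP(q^\circ_{\tau_n},q_{\tau_n-})=\E_R\big[q_-\lP(U,1)*\bar\mu_T\big]=\E_R\big[q_-\lP(U,1)*\bar\nu_T\big]=\E_P\big[\lP(U,1)*\bar\nu_T\big].
\]
By \eqref{eq.girchar}, the Kunita--Watanabe projection of $q^c$ on $\hat Y^c$ is $\int q_-\theta\,d\hat Y^c$. Hence the first term of \eqref{eq.ito} is at least $\frac12\E_P\int\theta^\top dC\,\theta$, with equality under (R1).

All terms are nonnegative, so any basic sequence yields the inequality. If $Y$ is regular and the sequence covers the jumps of $q$, nothing has been discarded, and \eqref{eq.rel} follows. \hfill$\blacksquare$

\subsection{Properties of germ entropy}

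\begin{lemma}\label{lem.germ}
Let $Y$ be a semi-martingale in $\bK$.
\begin{itemize}
\item[(a)] $\GH_\bK=0$ if and only if the representation property holds.
\item[(b)] Suppose that $Y$ is regular and that the disjoint strict times $\tau_n$ cover the jumps of all martingales. Then $\GH_\bK=\sum_nH(\cK_{\tau_n}|\cK^\circ_{\tau_n})$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Every bounded $\cK_\tau$-measurable variable equals $M_{\tau-}+\Delta M_\tau$ for a bounded martingale $M$. We use this in both parts.

(a) The representation property implies (R1). It also shows that the jumps of every martingale have the form
\[
\Delta M_t=F(t,\Delta Y_t)\one_{\Delta Y_t\neq0}-\int F(t,z)\,\nu(\{t\},dz).
\]
Hence $\cK_\tau=\cK^\circ_\tau$ for every stopping time. A totally inaccessible time is a jump time of its compensated indicator, and it avoids $\{\kappa>0\}$. This gives (R2), so $\GH_\bK=0$.

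Conversely, let $\GH_\bK=0$ and let $N$ be silent. Choose a basic sequence that covers the jumps of $N$. For small $\epsilon>0$, the density process $q=1+\epsilon(N-N_{-1})$ has $U\equiv1$. Since $\cK_{\tau_n}=\cK^\circ_{\tau_n}$, \eqref{eq.bayes} gives $q_{\tau_n}=q_{\tau_n-}$. So $N$ is continuous, and it is constant by (R1). Now apply (F3).

(b) The inequality $\ge$ is clear. Let $\sigma_1,\dots,\sigma_r$ be disjoint strict times. By strictness, the event $E_{kn}=\{\sigma_k=\tau_n<\infty\}$ belongs to both $\cK^\circ_{\sigma_k}$ and $\cK^\circ_{\tau_n}$. On this event the pairs $(\cK_{\sigma_k},\cK^\circ_{\sigma_k})$ and $(\cK_{\tau_n},\cK^\circ_{\tau_n})$ agree. Outside $\bigcup_nE_{kn}$ no martingale jumps at $\sigma_k$, so $\cK_{\sigma_k}$ and $\cK^\circ_{\sigma_k}$ agree there.

Conditional entropy is additive over countable partitions that belong to the conditioning $\sigma$-algebra. Thus $H(\cK_{\sigma_k}|\cK^\circ_{\sigma_k})$ is the sum over $n$ of the contributions of $E_{kn}$ to $H(\cK_{\tau_n}|\cK^\circ_{\tau_n})$. For fixed $n$ these events are disjoint, and summing over $k$ gives the inequality $\le$.
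\end{IEEEproof}

From now on, a channel is realized on the product of the message space and path space, with $P=P_{\alpha Y}$ and $R=P_\alpha\otimes P_Y$. We write $(\bG,R)$ for the filtration of $(\alpha,Y)$ augmented under $R$.

For bounded $f$ and bounded $\bF$-martingales $M$, the products $f(\alpha)M$ are $(\bG,R)$-martingales, and their terminal values span a dense subspace of $L^2(R)$. It follows that $Y$ has triplet $\hat\cT$ in $(\bG,R)$. It also follows that, for $\bF$-stopping times $\tau$,
\begin{equation}\label{eq.fields}
\cG_\tau=\sigma(\alpha)\vee\cF_\tau,\qquad\cG^\circ_\tau=\sigma(\alpha)\vee\cF^\circ_\tau
\end{equation}
up to $R$-null sets. If $P\ll R$, the same holds under $P$.

\begin{lemma}\label{lem.transfer}
Suppose that $P\ll R$. Then $Y$ is regular in $\bF$ if and only if it is regular in $(\bG,P)$. In that case it is also regular in $(\bG,R)$, and one basic sequence of $\bF$ covers the jumps of all martingales in all three settings.
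\end{lemma}

\begin{IEEEproof}
Let $Y$ be regular in $(\bG,P)$. Take a continuous $\bF$-local martingale $M$ with $[M,Y]=0$. It is a $(\bG,R)$-local martingale, hence a continuous $(\bG,P)$-semi-martingale. Its martingale part $M'$ satisfies $[M',Y]=[M,Y]=0$, so $[M]=[M']=0$.

Next take a totally inaccessible time of $\bF$. Its compensator is continuous and is unchanged in $(\bG,R)$, so the time is totally inaccessible there. It remains so under $P$, because each $(\bG,P)$-predictable time is $P$-almost surely equal to a $(\bG,R)$-predictable time~\cite[I.2.17]{JS}. It is therefore a jump time of $Y$. Thus $Y$ is regular in $\bF$.

Conversely, let $Y$ be regular in $\bF$. The space $L^1(\cF_T)$ is separable. Choose a basic sequence $(\tau_n)$ that covers the jumps of countably many martingales whose terminal values are dense. By Doob's inequality it covers the jumps of all $\bF$-martingales. By the density of the products $f(\alpha)M$, it covers those of all $(\bG,R)$-martingales. A $(\bG,P)$-martingale $M$ equals $M'/q$, where $q$ is the density process and $M'_t=\E_R[q_TM_T|\cG_t]$. As $\inf_tq_t>0$ under $P$, its jumps are covered too. Applying this to compensated indicators of totally inaccessible times gives (R2) under both measures.

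By (R1) in $\bF$, the continuous martingale part of each $f(\alpha)M$ is an integral against $\hat Y^c$. A bounded continuous $(\bG,R)$-martingale orthogonal to $\hat Y^c$ is then orthogonal to all these products, and so is constant. This is (R1) under $R$.

Finally, let $M$ be a bounded continuous $(\bG,P)$-martingale with $[M,Y]=0$. The continuous martingale parts of $q$ and $M'$ under $R$ are integrals against $\hat Y^c$. Hence $[M,q]=[M,M']=0$ under $P$. From $M'=qM$ we get $\int q_-\,d[M]=0$, so $M$ is constant.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm.main}}

If $I(\alpha;Y)<\infty$, then $P\ll R$, and Theorem~\ref{thm.rel} gives $\cmle(\alpha)\le I(\alpha;Y)$. Otherwise this inequality is trivial. Before proving \eqref{eq.main}, we show that the loss decreases when the message is quantized.

Let $Y^c$ and $\hat Y^c$ be the continuous martingale parts of $Y$ in $(\bG,P)$ and $\bF$. If $\nu=U\hat\nu$ and $|\chi(U-1)|*\hat\nu_T<\infty$, then
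\begin{equation}\label{eq.innov}
\hat Y^c-Y^c=B-\hat B-\chi(U-1)*\hat\nu .
\end{equation}
Indeed, for $\chi_\epsilon=\chi\one_{|z|>\epsilon}$ the identity $\chi_\epsilon*(\mu-\hat\nu)=\chi_\epsilon*(\mu-\nu)+\chi_\epsilon(U-1)*\hat\nu$ holds pathwise. As $\epsilon\downarrow0$, each compensated integral converges in probability to the corresponding integral of $\chi$ in its own filtration. The last term converges by domination. Comparing \eqref{eq.canon} in the two filtrations gives \eqref{eq.innov}. This argument does not use $P\ll R$.

\begin{lemma}\label{lem.coarse}
If $\xi=f(\alpha)$ takes finitely many values, then $\cmle(\xi)\le\cmle(\alpha)$.
\end{lemma}

\begin{IEEEproof}
Assume $\cmle(\alpha)<\infty$. Let $\bK$ be the filtration of $(\xi,Y)$, so that $\bF\subset\bK\subset\bG$. By (F1), $(\xi,Y)$ is a semi-martingale channel, and $\cmle(\xi)\le I(\xi;Y)<\infty$. Let $(U,\theta)$ and $(U',\theta')$ be the coefficients in \eqref{eq.gir} for $\alpha$ and $\xi$.

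For every $\bK$-predictable $F\ge0$,
\[
\E[FU*\bar\nu_T]=\E[F*\bar\mu_T]=\E[FU'*\bar\nu_T].
\]
So $U'$ is a conditional expectation of $U$ under the measure $P(d\omega)\bar\nu(\omega;dt,dz)$, which is $\sigma$-finite on the $\bK$-predictable sets. Jensen's inequality gives $\E[\lP(U',1)*\bar\nu_T]\le\E[\lP(U,1)*\bar\nu_T]$.

By \eqref{eq.innov}, $\hat Y^c-\int dC\,\theta$ is a $\bG$-local martingale and $\hat Y^c-\int dC\,\theta'$ is a $\bK$-local martingale. Let $\phi$ be bounded and $\bK$-predictable, with $\int\phi^\top dC\,\phi$ bounded. Then (F1) gives
\[
\E\int\phi^\top dC\,\theta=\E\int\phi\,d\hat Y^c=\E\int\phi^\top dC\,\theta' .
\]
Approximate $\theta'$ by such $\phi$ and apply the Cauchy--Schwarz inequality. This yields $\E\int\theta'^\top dC\,\theta'\le\E\int\theta^\top dC\,\theta$.
\end{IEEEproof}

\emph{Case 1: $I(\alpha;Y)<\infty$.} If $Y$ is not regular in $\bF$, Lemma~\ref{lem.transfer} shows that both sides of \eqref{eq.main} are infinite. Otherwise take the sequence $(\tau_n)$ of that lemma. By \eqref{eq.fields},
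\[
\E_P\log\frac{q_\tau}{q^\circ_\tau}=I(\alpha;\cF_\tau)-I(\alpha;\cF^\circ_\tau)=I(\alpha;\cF_\tau|\cF^\circ_\tau).
\]
So Theorem~\ref{thm.rel} gives
\begin{equation}\label{eq.sum}
I(\alpha;Y)=\cmle(\alpha)+\sum_nI(\alpha;\cF_{\tau_n}|\cF^\circ_{\tau_n}).
\end{equation}

Fix a strict time $\tau$ of $\bF$. Let $\eta_k$ be successively finer finite-valued variables that generate $\cF_\tau$ up to null sets. Then
\[
H(\eta_k|\cF^\circ_\tau)=I(\alpha;\eta_k|\cF^\circ_\tau)+H(\eta_k|\cG^\circ_\tau).
\]
For any finite-valued $\cG_\tau$-measurable $\zeta$, we have $H(\zeta|\cG^\circ_\tau)\le H(\eta_k|\cG^\circ_\tau)+H(\zeta|\cG^\circ_\tau,\eta_k)$. The last term tends to $0$, by \eqref{eq.fields} and martingale convergence. Hence $H(\eta_k|\cG^\circ_\tau)\uparrow H(\cG_\tau|\cG^\circ_\tau)$, and likewise in $\bF$. In the limit,
\begin{equation}\label{eq.chain}
H(\cF_\tau|\cF^\circ_\tau)=I(\alpha;\cF_\tau|\cF^\circ_\tau)+H(\cG_\tau|\cG^\circ_\tau).
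\end{equation}
Sum \eqref{eq.chain} over the $\tau_n$, and apply Lemma~\ref{lem.germ}(b) in $\bF$ and in $\bG$. Together with \eqref{eq.sum}, this gives \eqref{eq.main}.

\emph{Case 2: $I(\alpha;Y)=\infty$.} For finite-valued $\xi=f(\alpha)$, Case 1 and Lemma~\ref{lem.coarse} give
\[
I(\xi;Y)\le\cmle(\xi)+\GH(Y)\le\cmle(\alpha)+\GH(Y).
\]
Mutual information is the supremum of its values over finite quantizations~\cite[Chap.~2]{Pinsker}. So both sides of \eqref{eq.main} are infinite.

Finally, a well-posed channel has $\GH(Y|\alpha)=0$, by (F3) and Lemma~\ref{lem.germ}(a). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm.var}}

Theorem~\ref{thm.main} shows that the supremum in \eqref{eq.var} is at most $\GH(Y)$. For the converse we construct, on an extension of the probability space, variables $\xi$ such that $\E[f(\xi)|\cF_t]$ is silent for every bounded measurable $f$. By the monotone class theorem, it suffices to check this for a multiplicative generating class of functions $f$.

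For a finite quantization of such a $\xi$, the density process of the joint law with respect to the product law is silent. By (F2) the quantization defines a channel with $U=1$ and $\theta=0$, hence with zero loss. The supremum in \eqref{eq.var} is therefore at least $I(\xi;Y)$.

\emph{Suppose (R1) fails.} After scaling and stopping, there is a continuous martingale $M$ with $M_{-1}=0$, $[M,Y]=0$, $\langle M\rangle_T\le1$ and $P(\langle M\rangle_T=1)>0$. Let $g$ be an independent standard normal variable, and put $\xi=M_T+(1-\langle M\rangle_T)^{1/2}g$. Then
\[
\E[e^{iu\xi}|\cF_t]=\exp\big(iuM_t-\tfrac12u^2(1-\langle M\rangle_t)\big).
\]
This is a constant plus an integral against $M$, so it is silent. It also shows that $\xi$ is standard normal. The event $\{\xi=M_T\}$ has positive probability but is null for the product law. Hence $I(\xi;Y)=\infty$.

\emph{Suppose (R2) fails.} There is a totally inaccessible time $\sigma$, finite with positive probability, at which $Y$ does not jump. Let $K$ be the continuous compensator of $\one_{\sigma\le t}$. Let $g$ be an independent standard exponential variable, and put $\xi=K_T+g\one_{\sigma=\infty}$. For $u>0$,
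\[
\E[e^{-u\xi}|\cF_t]=e^{-uK_t}\,\frac{1+u\one_{\sigma\le t}}{1+u}.
\]
This martingale has finite variation and jumps only at $\sigma$, so it is silent. The variable $\xi$ is standard exponential and equals $K_T$ with positive probability. Again $I(\xi;Y)=\infty$.

\emph{Suppose $Y$ is regular.} Take disjoint strict times $\tau_1,\dots,\tau_r$ and finite-valued $\cF_{\tau_n}$-measurable variables $\eta_n$. Cut $[0,1]$ into consecutive intervals of lengths $P(\eta_n=i|\cF^\circ_{\tau_n})$, and let $J_n$ be the interval indexed by the value of $\eta_n$. Given $Y$, let $\xi$ be uniform on $J_1\times\dots\times J_r$.

For bounded $f(x)=\prod_nf_n(x_n)$, put $X_n=|J_n|^{-1}\int_{J_n}f_n$ and $c_n=\int_0^1f_n$. Then $\E[X_n|\cF^\circ_{\tau_n}]=c_n$, and $X_n=c_n$ on $\{\tau_n=\infty\}$. The process
\[
N_t=\prod_n\big(c_n+(X_n-c_n)\one_{\tau_n\le t}\big)
\]
moves only at the times $\tau_n$, and $\E[\Delta N_{\tau_n}|\cF^\circ_{\tau_n}]=0$. It is thus a silent martingale, with terminal value $\E[f(\xi)|\cF_T]$. Its initial value shows that $\xi$ is uniform on $[0,1]^r$. Therefore
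\[
I(\xi;Y)=\sum_n\E\log\frac1{|J_n|}=\sum_nH(\eta_n|\cF^\circ_{\tau_n}).
\]
Taking suprema proves \eqref{eq.var}. The last assertion of the theorem follows from \eqref{eq.var}, Theorem~\ref{thm.main} and Lemma~\ref{lem.germ}(a). \hfill$\blacksquare$

\subsection{Proofs of Lemma~\ref{lem.levy} and Corollary~\ref{cor.energy}}

We use the elementary inequality
\begin{equation}\label{eq.sqrt}
(\sqrt x-\sqrt y)^2\le\lP(x,y).
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem.levy}]
The $\bF$-compensator is $\hat\nu=\gamma\hat\lambda\,m(dz)\,ds$. Hence $U=\lambda/\hat\lambda$, and the jump terms of \eqref{eq.jvw} and \eqref{eq.loss} coincide. We may assume that their expectation is finite. Then \eqref{eq.sqrt} and the Cauchy--Schwarz inequality give $|\chi(U-1)|*\hat\nu_T<\infty$.

Let $V=Y^c+\sqrt\gamma\int\beta\,ds$. By \eqref{eq.innov},
\[
V=\hat Y^c+\hat B-\gamma\iint\chi\,(\hat\lambda-1)\,dm\,ds .
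\]
So $V$ is a continuous $\bF$-semi-martingale with martingale part $\hat Y^c$.

If either of the two quantities in the lemma is finite, there is an $\bF$-predictable $\tilde\beta$ with $\E\int(\beta-\tilde\beta)^2ds<\infty$. When the right side of \eqref{eq.jvw} is finite, take $\hat\beta$. When $\cmle(\alpha)$ is finite, take $\beta-\theta/\sqrt\gamma$, which is the time derivative of $(V-\hat Y^c)/\sqrt\gamma$.

The $\bF$-adapted process $V-\sqrt\gamma\int\tilde\beta\,ds$ is a $\bG$-Brownian motion plus a square-integrable drift. Projecting this drift on $\bF$ gives $\hat Y^c=Y^c+\sqrt\gamma\int(\beta-\hat\beta)\,ds$. By \eqref{eq.innov}, relation \eqref{eq.gir} holds with $\theta=\sqrt\gamma(\beta-\hat\beta)$, and the continuous terms coincide too.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor.energy}]
By Theorem~\ref{thm.var}, it suffices to check the representation property in $\bF$. In case (b) it is part of (F3). In case (a), let $Z$ be a L\'evy process independent of $(\alpha,Y)$, with the triplet \eqref{eq.levy} for $\beta=0$ and $\lambda=1$. By (F3) it suffices to show that $P_Y\ll P_Z$. This criterion is classical~\cite{KLS}; we include a proof to show that no uniqueness is needed.

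Let $\sigma=\inf\{t:\mathcal{E}_t\ge n\}\wedge T$ and
\[
Y'_t=Y_{t\wedge\sigma}+\sum_{s\le t\wedge\sigma}\Delta Z_s\one\{\lambda_{s,\Delta Z_s}=0\}+Z_t-Z_{t\wedge\sigma}.
\]
Given $(\alpha,Y)$, the number of nonzero terms in the sum is Poisson with mean at most $\gamma n$. In the filtration generated by $\bG$ and $Z$, the process $Y'$ has a triplet of the form \eqref{eq.levy}. Its encodings are $\beta'=\beta\one_{s\le\sigma}$, and $\lambda'=\lambda$ on $\{\lambda>0,\ s\le\sigma\}$ with $\lambda'=1$ elsewhere. Their energy is at most $n$.

Apply (F4) with $\theta=-\sqrt\gamma\beta'$ and $U=1/\lambda'$. This gives an equivalent measure under which $Y'$ has the deterministic triplet of $Z$, and hence the law of $Z$. On $\{\sigma=T\}$ we have $P(Y'=Y|\alpha,Y)\ge e^{-\gamma n}$. So $P_Z(E)=0$ implies $P(Y\in E,\ \sigma=T)=0$. Let $n\to\infty$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm.enc}}

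Having a given triplet amounts to countably many local martingale conditions~\cite[II.2.21]{JS}. Any joint law with triplet $\cT$ and marginal $P_\alpha$ therefore has conditional laws with triplet $\cT^a$, for almost every $a$. These laws must be the $P_a$, so the channel is well posed. Hence \eqref{eq.wp} holds with finite terms, and $Y$ is regular in $\bF$.

Let $q_t(b)$ be the density process of $P$ with respect to $R$, evaluated at the message $b$. We take a jointly measurable c\`adl\`ag version~\cite{Jacod85}. For almost every $b$, we have $P_b\ll P_Y$ with density process $q(b)$.

\emph{Step 1: unaugmented stopping times.} Suppose that a law $Q$ on path space has the representation property. We claim that every stopping time $\rho$ is $Q$-almost surely equal to a $(\cB_t)$-stopping time $\rho'$, and that $\cF_\rho=\cB_{\rho'}$ up to $Q$-null sets.

By Lemma~\ref{lem.germ}(a) and its proof, (R2) holds and $\cF_\sigma=\cF^\circ_\sigma$ for every $\sigma$. The graph of $\rho$ is thus covered by countably many jump times of $Y$ and predictable times. These can be chosen to be $(\cB_t)$-stopping times $\sigma_k$ \cite[I.2.17, III.2.36]{JS}. Each event $\{\rho=\sigma_k\}$ lies in $\cF^\circ_{\sigma_k}$, so it is almost surely equal to some $E_k\in\cB_{\sigma_k}$.

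Restrict $\sigma_k$ to $E_k$. Let $\rho'$ be the least of the restricted times if there is a least one, and $\infty$ otherwise. Then $\rho'$ is a $(\cB_t)$-stopping time, $\rho'=\rho$ almost surely, and $\cF_\rho=\cF^\circ_{\rho'}=\cB_{\rho'}$ up to null sets.

\emph{Step 2: local equivalence.} Fix $a$ and $b$, and let $\rho_n=\inf\{t:h_t(a,b)>n\}\wedge T$. Left-continuity gives $h_{\rho_n}(a,b)\le n$. By (F3) and Step 1, $\rho_n$ is $P_a$-almost surely equal to a $(\cB_t)$-stopping time $\rho'_n$.

Apply (F4) under $P_a$ up to time $\rho_n$, with $\theta=\sqrt\gamma(\beta^b-\beta^a)$ and $U=\lambda^b/\lambda^a$. This gives a law equivalent to $P_a$ under which $Y$ stopped at $\rho'_n$ has the stopped triplet $\cT^b$. By local uniqueness,
\begin{equation}\label{eq.equiv}
P_a\ \text{and}\ P_b\ \text{are equivalent on}\ \cB_{\rho'_n}.
\end{equation}

\emph{Step 3: the surviving messages.} For $P_\alpha\otimes P_\alpha$-almost every $(a,b)$, we claim that $P_a$-almost surely, for all $t<T$,
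\begin{equation}\label{eq.survive}
q_t(b)>0\quad\Longleftrightarrow\quad h_{t+}(a,b)<\infty .
\end{equation}
For rational $s$, take a $\cB_{s+}$-measurable version of $q_s(b)$. The event $\{q_s(b)=0,\ s<\rho'_n\}$ belongs to $\cB_{\rho'_n}$ and is $P_b$-null. By \eqref{eq.equiv} it is $P_a$-null. If $h_{t+}(a,b)<\infty$, then $t<s<\rho_n$ for some rational $s$ and some $n$. So $q_s(b)>0$, and since $0$ is absorbing, $q_t(b)>0$.

For the other direction, define $\hat h_t(b)$ by \eqref{eq.hell} with $(\hat\beta,\hat\lambda)$ in place of $(\beta^a,\lambda^a)$. Since $\cmle(\alpha)<\infty$, Lemma~\ref{lem.levy} and \eqref{eq.sqrt} show that $\hat h_T(b)<\infty$ $P_b$-almost surely, for almost every $b$. Hence $\hat h_s(b)<\infty$ holds $P_Y$-almost surely on $\{q_s(b)>0\}$, for every rational $s$. If $q_t(b)>0$, right-continuity gives a rational $s>t$ with $q_s(b)>0$. Then $h_s(a,b)\le2\hat h_s(a)+2\hat h_s(b)<\infty$.

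\emph{Step 4: the formula.} Fix a strict time $\tau$, and take $\eta_k$ as in the proof of \eqref{eq.chain}. Let $p_k$ be the conditional probability, given $\cF^\circ_\tau$, of the value taken by $\eta_k$. Then $p_k$ decreases to a limit $p$, and $\E\log(1/p)=H(\cF_\tau|\cF^\circ_\tau)<\infty$.

For integrable $\cF_\tau$-measurable $X\ge0$, we have $p_k\,\E[X|\cF^\circ_\tau,\eta_k]\le\E[X|\cF^\circ_\tau]$. Taking $X=q_\tau(b)$ and letting $k\to\infty$ gives $p\,q_\tau(b)\le q^\circ_\tau(b)$. On the other hand, \eqref{eq.chain} and $\GH(Y|\alpha)=0$ give
\[
\E_P\log\frac{q_\tau}{q^\circ_\tau}=\E\log\frac1p .
\]
So $p\,q_\tau=q^\circ_\tau$ holds $P$-almost surely. Equivalently, $p\,q_\tau(b)=q^\circ_\tau(b)\one\{q_\tau(b)>0\}$ holds $R$-almost surely.

Integrate this against $P_\alpha(db)$. Since $\int q_\tau\,dP_\alpha=1$ and $\pi_\tau(db)=q^\circ_\tau(b)P_\alpha(db)$, we obtain $p=\pi_\tau\{b:q_\tau(b)>0\}$. On $\{\tau<T\}$ this equals $\pi_\tau\{b:h_{\tau+}(\alpha,b)<\infty\}$, by \eqref{eq.survive}. On $\{\tau\ge T\}$ we have $p=1$. Now \eqref{eq.enc} follows from \eqref{eq.wp} and \eqref{eq.germ}.

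\emph{Step 5: the criterion.} By \eqref{eq.wp} and Lemma~\ref{lem.levy}, formula \eqref{eq.jvw} is equivalent to $\GH(Y)=0$.

Suppose that $h(\alpha,\alpha')$ almost surely does not jump to infinity. The variable $\hat h_\tau(\alpha)$ is finite, and $\hat h_\tau(b)$ is jointly measurable in $b$ and $\cF^\circ_\tau$. So $\hat h_\tau(b)<\infty$, and hence $h_\tau(\alpha,b)<\infty$, for $\pi_\tau$-almost every $b$. Since $\pi_\tau\ll P_\alpha$, the hypothesis gives $h_{\tau+}(\alpha,b)<\infty$ for $\pi_\tau$-almost every $b$, on $\{\tau<T\}$. Every term of the sum in \eqref{eq.enc} vanishes.

Conversely, let $\GH(Y)=0$, and fix $(a,b)$ for which $P_a,P_b\ll P_Y$ and \eqref{eq.survive} holds. Step 1 now applies to $P_Y$, so we may choose $\rho'_n$ in Step 2 under $P_Y$. The event $\{q_{\rho_n}(b)=0\}$ is then $P_Y$-almost surely equal to an event in $\cB_{\rho'_n}$. It is $P_b$-null, hence $P_a$-null by \eqref{eq.equiv}.

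By \eqref{eq.survive}, $h_{\rho_n+}(a,b)<\infty$ holds $P_a$-almost surely on $\{\rho_n<T\}$. A jump to infinity at time $t$ would force $\rho_n=t$ for all large $n$. So no such jump occurs. \hfill$\blacksquare$

\section{Concluding remarks}\label{sec.end}

In a regular semi-martingale channel, information reaches the receiver in two ways. One part is carried by the characteristics and is measured by a filtering loss. The other arrives in single instants, through germs, and is measured by a difference of Shannon entropies. The energy condition \eqref{eq.energy} of the classical theorems excludes the second part, and almost sure finiteness is enough to do so.

The results have two limits. If both germ entropies are infinite, \eqref{eq.main} reads $\infty=\infty$, and only the bound $\cmle(\alpha)\le I(\alpha;Y)$ remains. This never happens for a well-posed channel. Also, the encoder formula \eqref{eq.enc} is proved only under Assumption~\ref{ass}. We leave open its extension to vanishing intensities and to general triplets.

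\end{document}
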